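Claude

*Autonomous unpublished manuscript*

RESEARCH PAPER

# A universal multiplier for cubic Copositive Programming problems with arbitrary immobile indices

**Abstract**

We study Linear Copositive Programming problems in which a form of degree at most three must be nonnegative on a pointed polyhedral cone. If the Slater condition fails, the standard semidefinite inner approximations may keep a positive gap at all levels, even when there is only one immobile index. We show that a single explicit multiplier removes this defect. Let the cone be given by inequalities $t_1\ge0,\dots,t_k\ge0$, none of them an implicit equality, and let $D$ be the product of all sums of two monomials of degree 31 in $t_1,\dots,t_k$. We prove that every form of degree at most three that is nonnegative on the cone becomes, after multiplication by a power of $D$, a combination of products of the $t_p$ with sum-of-squares coefficients. The exponent depends on the form, and nothing is assumed about its zeros. The resulting semidefinite hierarchy converges without any constraint qualification, and it converges finitely whenever the problem has an optimal solution. Degree three is best possible: on a cone of dimension at least five, the nonnegative forms of any degree $d\ge4$ are not a countable union of spectrahedral shadows.

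**KEYWORDS**
Copositive Programming, cubic form, immobile index, constraint qualification, sum of squares, uniform denominator, finite convergence.

**Abbreviations:** LCP (Linear Copositive Programming), SDP (Semidefinite Programming), CQ (Constraint Qualification)

**AMS CLASSIFICATION**
90C22, 90C23, 90C34, 14P10

## 1. Introduction

Copositive Programming deals with linear optimization over cones of forms that are nonnegative on an orthant or, more generally, on a pointed polyhedral cone $K$. A Linear Copositive Programming (LCP) problem of degree $d$ reads

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad f(x,t):=f_0(t)+\sum_{i=1}^nx_if_i(t)\ge0\quad\forall t\in K,\tag{1}$$

where $f_0,\dots,f_n$ are forms of degree $d$. For $d=2$ and $K=\mathbb R^k_+$, this is the usual problem over copositive matrices, which models, for example, the stability number of a graph [1]. The case $d=3$ covers copositive tensors of order three and the minimization of cubic polynomials over polytopes.

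Much of the theory of problem (1) rests on the Slater constraint qualification (CQ). Kostyukova and Tchemisova [2] describe its failure by means of *immobile indices*, the points $t$ at which the constraint is active for every feasible $x$. For matrix problems with isolated immobile indices, they obtained an optimality criterion and a regularized dual without gap, and they named numerical methods as an intended use. The isolation assumption was removed in [3], and extended duals and regularization algorithms followed [4,5]. The regularized problems, however, are still semi-infinite or completely positive problems.

To reach Semidefinite Programming (SDP), one replaces nonnegativity by a certificate. The standard choice [1,6] asks that $(\sum_py_p^2)^rf(x,y_1^2,\dots,y_k^2)$ be a sum of squares. By the theorems of Pólya and Reznick [7], this certifies every strictly feasible point. A problem with an immobile index has no such point, and the hierarchy may then converge to a wrong value. To avoid all CQs, one needs an *exact* hierarchy, whose union is the whole cone, boundary included.

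The standard hierarchy is exact for ternary forms [8] and for matrices of order five [9,10]. It also contains the matrices arising from the stability number [10], at the level predicted by de Klerk and Pasechnik [11]. It is not exact for matrices of order six or more [12], nor for cubic forms in four or more variables (see Section 6). The general finite convergence theorems [13,14] assume strict complementarity and second order sufficiency, so that the zeros are isolated. The algorithm of [15] decides the copositivity of any given tensor. Its relaxations contain the optimality equations of that tensor, and so they do not provide convex inner approximations for (1).

Our goal is to determine the degrees in which an exact semidefinite hierarchy exists. We prove that the powers of one explicit form $D$ certify all nonnegative forms of degree $d\le3$ on $K$ (Theorem 5.4). As a polynomial in the inequalities defining $K$, the form $D$ depends only on their number. Hence problem (1) with $d\le3$ is approximated by SDP problems without a limiting gap, and without any knowledge of its immobile indices. We also show that for $\dim K\ge5$ and $d\ge4$, no semidefinite hierarchy of any kind is exact (Theorem 6.3).

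The main new tool is an inequality which bounds a nonnegative cubic form on the whole space by the square of a seminorm built from its values at interior points. Its starting point, that the even Taylor terms of a nonnegative function control the odd ones, is familiar from Fefferman and Phong [16]. The passage from estimates to sums of squares uses pure states [17,18], which were applied to copositive matrices in [10]. The ring of bounded fractions that we use is in the spirit of Handelman [19]. The negative result adapts an argument of Scheiderer [20].

Section 2 introduces the multiplier and the hierarchy. In Section 3 we prove the inequality, and in Section 4 we turn it into estimates with monomial weights. Section 5 contains the certificate. Its consequences for problem (1), an example, and the case $d\ge4$ are presented in Section 6. Section 7 concludes the paper.

## 2. Immobile indices and inner approximations of the LCP problem

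Throughout, $E\subseteq\mathbb R^k$ is a linear subspace containing a vector with positive coordinates, and

$$K:=E\cap\mathbb R^k_+,\qquad T:=\{t\in K:e^Tt=1\},\qquad N:=\dim E,$$

where $e=(1,\dots,1)^T$. Every nonzero pointed polyhedral cone takes this form when its facet inequalities are used as coordinates. The letters $p,q$ label coordinates, and $t>0$ means that all coordinates of $t$ are positive. We write $t^\alpha=\prod_pt_p^{\alpha_p}$ and $t^I=\prod_{p\in I}t_p$.

Let $\mathcal C_d(K)$ be the cone of forms of degree $d$ on $E$ that are nonnegative on $K$. Let $X$ be the feasible set of (1). As in [2], the set of immobile indices is

$$T^*:=\{t\in T:f(x,t)=0\ \ \forall x\in X\}.$$

Define the multiplier

$$D(t):=\prod_{|\alpha|=|\beta|=31}(t^\alpha+t^\beta),\tag{2}$$

where the product runs over all ordered pairs of monomials of degree 31, equal ones included. In particular, $D/t_p^{31}$ is a polynomial with nonnegative coefficients for every $p$.

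Denote by $\mathcal C_d^{(r)}(K)$ the set of forms $f$ of degree $d$ on $E$ such that

$$D(t)^rf(t)=\sum_{I\subseteq\{1,\dots,k\}}t^I\sigma_I(t)\qquad\forall t\in E\tag{3}$$

for some sums of squares of polynomials $\sigma_I$. Recall that a *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality.

**Proposition 2.1.** *Each $\mathcal C_d^{(r)}(K)$ is a spectrahedral shadow, and $\mathcal C_d^{(r)}(K)\subseteq\mathcal C_d^{(r+1)}(K)\subseteq\mathcal C_d(K)$.*

**Proof.** The positive vectors of $E$ form an open subset of $E$ that is dense in $K$. Hence neither the highest nor the lowest homogeneous parts of the terms $t^Ig^2$ in (3) can cancel on $E$. All terms may therefore be taken homogeneous of degree $r\deg D+d$, and (3) becomes a linear system in $f$ and in positive semidefinite Gram matrices of fixed sizes. The first inclusion holds since $D$ has nonnegative coefficients. The second holds since $D(t)>0$ for $t>0$. $\square$

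We will use three standard facts about semialgebraic sets [21].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is smooth on a dense open subset.
- As $\varepsilon\downarrow0$, a semialgebraic function of $\varepsilon$ is either eventually zero or asymptotic to $a\varepsilon^b$ with $a\ne0$ and $b\in\mathbb Q$.

In Sections 3 and 4, we fix $f\in\mathcal C_3(K)$ and let $F$ be the symmetric trilinear form on $E$ with $F(v,v,v)=f(v)$. We write $A\lesssim B$ if $A\le CB$ for a constant $C>0$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

## 3. An inequality for nonnegative cubic forms

In this section, all constants depend only on $k$. We begin with a consequence of polarization.

**Lemma 3.1.** *Let $|\cdot|$ be a norm and $\|\cdot\|$ a seminorm on $E$ such that $|f(w)|\le M|w|\,\|w\|^2$ for all $w\in E$. If $|w_1|,|w_2|,|w_3|\le1$, $\|w_1\|\le A$, $\|w_2\|\le B$ and $\|w_3\|\le\min\{A,B\}$, then*

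$$|F(w_1,w_2,w_3)|\le5MAB.$$

**Proof.** By continuity, we may suppose that $m:=\min\{A,B\}>0$. Put $w_1'=mw_1/A$, $w_2'=mw_2/B$ and $w_3'=w_3$. Then

$$48F(w_1',w_2',w_3')=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,f(\epsilon_1w_1'+\epsilon_2w_2'+\epsilon_3w_3').$$

Each of the eight terms is at most $27Mm^2$ in absolute value. It remains to multiply by $AB/m^2$. $\square$

Now let $|w|:=\max_p|w_p|$ and $\mathcal U:=\{u\in E:u>0,\ |u|=1\}$. For $u\in\mathcal U$ and $w\in E$, set

$$\kappa(u):=\frac1{\min_pu_p},\qquad\beta(u):=\kappa(u)\sqrt{f(u)},\qquad\|w\|_u^2:=F(u,w,w)+\beta(u)^2w^Tw.$$

**Lemma 3.2.** *The quadratic form $\|\cdot\|_u^2$ is positive semidefinite. For $u,u'\in\mathcal U$ and $w\in E$, the following estimates hold:*

(a) $\beta(u)|w|\lesssim\|w\|_u$ *and* $\|u\|_u\lesssim\beta(u)$;

(b) $|f(w)|\lesssim\kappa(u)\,|w|\,\|w\|_u^2$;

(c) $\|u'\|_u\lesssim\beta(u)+\beta(u')$;

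(d) $\|w\|_u\lesssim\kappa(u')\|w\|_{u'}+\beta(u)|w|$.

**Proof.** Write $\kappa,\beta$ for the values at $u$, and $\kappa',\beta'$ for those at $u'$.

In (a) and (b), homogeneity allows us to take $|w|=1/\kappa$. Then $f(u)=\beta^2|w|^2$, and the polynomial

$$g(\theta):=f(u+\theta w)=f(u)+3\theta F(u,u,w)+3\theta^2F(u,w,w)+\theta^3f(w)$$

is nonnegative on $[-1,1]$. From $g(1)+g(-1)\ge0$ we get $\|w\|_u^2\ge\frac23\beta^2|w|^2$. Also $\|u\|_u^2\le(k+1)\beta^2$. This proves (a) and the semidefiniteness. All norms on univariate cubic polynomials are equivalent, so

$$|f(w)|\lesssim\frac12\int_{-1}^1g(\theta)\,d\theta=f(u)+F(u,w,w)\le\|w\|_u^2,$$

which is (b).

Since $u^Tu'>0$, the Cauchy–Schwarz inequality gives $F(u,u,u')\le\|u\|_u\|u'\|_u$. Therefore

$$\|u\|_{u'}^2\lesssim\beta\|u'\|_u+\beta'^2,$$

and the same holds with $u$ and $u'$ interchanged. The larger of $\|u\|_{u'}$ and $\|u'\|_u$, call it $M$, thus satisfies $M^2\lesssim(\beta+\beta')M+(\beta+\beta')^2$. This implies (c).

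For (d), let $|w|=1$ and $A:=\|w\|_{u'}$. By (a) and (c), $\|u\|_{u'}\lesssim A+\beta$. Estimate (b) at $u'$ and Lemma 3.1 give

$$|F(w,u,w)|\lesssim\kappa'A(A+\beta)\le(\kappa'A+\beta)^2,$$

and (d) follows. $\square$

Put $\rho(u):=\kappa(u)^4\beta(u)=\kappa(u)^5\sqrt{f(u)}$, and define a seminorm on $E$ by

$$\Phi(v):=\inf\Big\{\sum_j|c_j|\rho(u_j):\ v=\sum_jc_ju_j,\ \ c_j\in\mathbb R,\ u_j\in\mathcal U\Big\}.\tag{4}$$

Sums with at most $k$ terms suffice here. Indeed, for fixed points $u_j$, the minimization over the coefficients is a linear program, and it has a basic optimal solution.

**Proposition 3.3.** *For all $v\in E$, we have $|f(v)|\lesssim|v|\,\Phi(v)^2$.*

**Proof.** Let $|v|=1$ and $\delta>\Phi(v)$. We have to show that $|f(v)|\lesssim\delta^2$. Choose a representation in (4) with at most $k$ terms and with value less than $\delta$. Introduce the seminorms

$$\Psi_u(w):=\kappa(u)^2\|w\|_u+\rho(u)|w|.$$

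First, we divide the points of the representation into groups. Go through them in order of nondecreasing $\rho$. The first point is the *leader* of the first group. A later point $u$ joins the group of the latest leader $u^*$ if $\kappa(u^*)\le\kappa(u)^2$, and otherwise it leads a new group. For every $u$ in the group of $u^*$, including $u^*$ itself, Lemma 3.2(c) gives

$$\Psi_{u^*}(u)\lesssim\kappa(u^*)^2\big(\beta(u^*)+\beta(u)\big)+\rho(u^*)\lesssim\rho(u).$$

Number the leaders $1,\dots,J$ in order of appearance, and denote their data by $\kappa_j,\beta_j,\rho_j,\|\cdot\|_j,\Psi_j$. Summing within the groups, we obtain

$$v=z_1+\dots+z_J,\qquad\Psi_j(z_j)\lesssim\delta.\tag{5}$$

For $i<j$, we have $\rho_i\le\rho_j$ and $\kappa_j^2\le\kappa_i$. Hence Lemma 3.2(d) yields

$$\Psi_j(w)\lesssim\kappa_j^2\kappa_i\|w\|_i+\rho_j|w|\le\Psi_i(w)+\rho_j|w|\qquad(i<j).\tag{6}$$

Next, we merge the terms of (5) that may be long. Since $\sum_j|c_j|\ge|v|=1$, we have $\rho_1<\delta$. Let $h$ be the last index with $\rho_h\le\delta$, and put $v_j:=z_1+\dots+z_j$. For $j<h$,

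$$\rho_{j+1}|v_j|\le\rho_{j+1}|v|+\sum_{l>j}\rho_l|z_l|\lesssim\delta.$$

By (5) and (6), $\Psi_{j+1}(v_{j+1})\lesssim\Psi_j(v_j)+\delta$. After fewer than $k$ steps we get $\Psi_h(v_h)\lesssim\delta$. Moreover, $|v_h|\lesssim1$, because $|z_l|\lesssim\delta/\rho_l<1$ for $l>h$.

Set $w_h:=v_h$ and $\delta_h:=\delta$. For $l>h$, set $w_l:=(\rho_l/\delta)z_l$ and $\delta_l:=\rho_l$. Then

$$v=\sum_{l\ge h}\frac{\delta}{\delta_l}w_l,\qquad|w_l|\lesssim1,\qquad\Psi_l(w_l)\lesssim\delta_l,\qquad\rho_l\le\delta_l,$$

and $\delta=\delta_h\le\dots\le\delta_J$.

Finally, let $h\le i\le j\le l$. By (6), both $\|w_i\|_j$ and $\|w_j\|_j$ are $\lesssim\delta_j/\kappa_j^2$. By Lemma 3.2(d),

$$\|w_l\|_j\lesssim\kappa_l\|w_l\|_l+\beta_j|w_l|\lesssim\delta_l.$$

Lemma 3.2(b) at the $j$-th leader and Lemma 3.1 now give

$$|F(w_i,w_j,w_l)|\lesssim\kappa_j\cdot\frac{\delta_j}{\kappa_j^2}\cdot\delta_l\le\delta_j\delta_l.$$

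The corresponding term in the expansion of $f(v)$ is thus $\lesssim\delta^3/\delta_i\le\delta^2$ in absolute value. $\square$

We need this inequality at every scale. For an arbitrary $s>0$ in $\mathbb R^k$, not necessarily in $E$, and for $t>0$, put

$$|v|_s:=\max_p\frac{|v_p|}{s_p},\qquad\kappa_s(t):=\frac{\max_p(t_p/s_p)}{\min_p(t_p/s_p)}.$$

Let $\Phi_s$ be the seminorm (4) constructed in the coordinates $t_p/s_p$. It is the largest seminorm on $E$ such that

$$\Phi_s(t)^2\le\kappa_s(t)^{10}f(t)/|t|_s\qquad\forall t\in E,\ t>0.\tag{7}$$

By Proposition 3.3,

$$|f(v)|\lesssim|v|_s\,\Phi_s(v)^2\qquad\forall v\in E,\ s>0.\tag{8}$$

The function $\Phi_s(v)$ is semialgebraic in $(s,v)$. Its maximality in (7) also shows that

$$s/R\le s'\le Rs\quad\Longrightarrow\quad\Phi_{s'}^2\le R^{21}\Phi_s^2.\tag{9}$$

## 4. Quadratic estimates with monomial weights

We now replace $\Phi_s^2$ by quadratic forms whose coefficients are Laurent monomials in $s$ from a fixed finite list. From here on, constants may depend on $f$ and on any fixed subspaces and bases, but not on $s$.

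Let $\Gamma$ be the set of nonzero differences $\alpha-\beta$ of the exponents in (2). The hyperplanes $\gamma^Ta=0$, $\gamma\in\Gamma$, divide $\mathbb R^k$ into closed full-dimensional cones. A *chamber* is the set $\Omega$ of all $s>0$ for which $\log s$ lies in one of these cones. Thus

$$\Omega=\{s>0:s^\gamma\le1\ \ \forall\gamma\in\Gamma_\Omega\},$$

where $\Gamma_\Omega$ contains exactly one vector of each pair $\pm\gamma$ in $\Gamma$. On a chamber, the monomials of any fixed degree at most 31 are totally ordered by pointwise comparison.

Fix a chamber $\Omega$. The *pivot* $\pi(v)$ of a vector $v\ne0$ is the coordinate $p$ with $v_p\ne0$ for which $s_p$ is smallest on $\Omega$. A basis $v_1,\dots,v_l$ of a subspace is an *echelon basis* if its pivots are distinct. For $v=\sum_jc_jv_j$, back substitution expresses $c_j$ as a fixed linear combination of those coordinates $p$ of $v$ for which $s_p\le s_{\pi(v_j)}$ on $\Omega$. Consequently,

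$$\Big|\sum_jc_jv_j\Big|_s\asymp\max_j\frac{|c_j|}{s_{\pi(v_j)}}\qquad\text{uniformly in the }c_j\text{ and in }s\in\Omega.\tag{10}$$

By Gaussian elimination, every chain of subspaces of $E$ has an *adapted* echelon basis. This is an echelon basis of $E$ such that each member of the chain is spanned by some of the basis vectors.

Call a subspace $L\subseteq E$ *admissible* if it contains a positive vector. For such $L$, define

$$\kappa_s(L):=\inf_{u\in L,\,u>0}\kappa_s(u),\qquad M_s(L):=\max_{v\in L,\,|v|_s\le1}|f(v)|,\qquad\omega_L(s):=\kappa_s(L)^{12}M_s(L).$$

**Lemma 4.1.** *Let $L$ be admissible.*

(a) *For all $s>0$ and $v\in L$, we have $\Phi_s(v)^2\lesssim\omega_L(s)|v|_s^2$.*

(b) *On each chamber, either $\omega_L\equiv0$, or $\omega_L(s)\asymp(s_p/s_q)^{12}s^\alpha$ for some $p,q$ and some monomial $s^\alpha$ of degree three.*

**Proof.** (a) Let $u\in L$, $u>0$, $|u|_s=1$, and $\kappa:=\kappa_s(u)$. Scale $v$ so that $|v|_s=1/(2\kappa)$. Then $u/2\le u\pm v\le3u/2$, and (7) gives $\Phi_s(u\pm v)^2\lesssim\kappa^{10}M_s(L)$. By the triangle inequality, $\Phi_s(v)^2\lesssim\kappa^{12}M_s(L)|v|_s^2$. Take the infimum over $u$.

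(b) For an echelon basis of $L$, relation (10) gives

$$M_s(L)\asymp\max_{i,j,l}|F(v_i,v_j,v_l)|\,s_{\pi(v_i)}s_{\pi(v_j)}s_{\pi(v_l)}.$$

So $M_s(L)$ is zero or comparable to one cubic monomial.

Let $g_1,\dots,g_J$ be nonzero generators of the cone $L\cap\mathbb R^k_+$, and put $\bar u:=\sum_jg_j/|g_j|_s$. Then $\bar u>0$ and $1\le|\bar u|_s\le J$. Every $u\in L\cap\mathbb R^k_+$ with $|u|_s=1$ satisfies $u\le\bar u$. Hence $\kappa_s(L)\asymp\max_ps_p/\bar u_p$. Since $1/|g_j|_s\asymp s_{\pi(g_j)}$, each $\bar u_p$ is comparable to a single coordinate of $s$. Therefore $\kappa_s(L)\asymp s_p/s_q$ for some $p,q$. $\square$

Let $\mathcal M$ be the finite set consisting of zero and of all Laurent monomials

$$(s_p/s_q)^{12}\,s^\alpha\,s_{p'}^{-2},\qquad\alpha\in\mathbb Z^k_+,\ |\alpha|=3.$$

Each of these is a quotient of monomials of degrees 15 and 14. Hence $\mathcal M$ is totally ordered on every chamber.

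**Proposition 4.2.** *For each chamber $\Omega$, there exist an echelon basis $b_1,\dots,b_N$ of $E$, with dual basis $\lambda_1,\dots,\lambda_N$, and weights $\mu_1,\dots,\mu_N\in\mathcal M$, such that the quadratic forms*

$$G_s^\Omega(v):=\sum_{i=1}^N\mu_i(s)\lambda_i(v)^2$$

*have the following properties:*

(i) $|f(v)|\lesssim|v|_s\,G_s^\Omega(v)$ *for $s\in\Omega$ and $v\in E$;*

(ii) $G_s^{\Omega'}(v)\lesssim G_s^\Omega(v)$ *for any two chambers, $s\in\Omega\cap\Omega'$ and $v\in E$;*

(iii) $G_s^\Omega(t)\lesssim f(t)$ *for $s\in\Omega$ and $t\in E$ with $|t-s|_s\le1/2$.*

**Proof.** For $\mu\in\mathcal M$, let $E_\mu$ be the span of all vectors $v$ that lie in some admissible $L$ with $\omega_L(s)|v|_s^2\lesssim\mu(s)$ on $\Omega$. Here the constant may depend on $L$ and $v$. The spaces $E_\mu$ form a chain, and by Lemma 4.1(b) the largest one is $E$. Choose an adapted echelon basis $b_1,\dots,b_N$, and let $\mu_i$ be the least $\mu$ with $b_i\in E_\mu$.

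For every admissible $L$, we have

$$G_s^\Omega(v)\lesssim\omega_L(s)|v|_s^2\qquad\forall s\in\Omega,\ v\in L.\tag{11}$$

Indeed, for fixed $v\in L$, the right-hand side is comparable to some $\mu\in\mathcal M$. Then $v\in E_\mu$, so $\lambda_i(v)\ne0$ only if $\mu_i\le\mu$. This proves (11) for fixed $v$. Applying it to an echelon basis of $L$ and using (10), we obtain a constant independent of $v$.

Conversely, let $n_s$ be seminorms on $E$, defined for $s$ in a subset of $\Omega$, such that $n_s(v)^2\lesssim\omega_L(s)|v|_s^2$ on each admissible $L$. The definition of $E_{\mu_i}$ gives $n_s(b_i)^2\lesssim\mu_i(s)$, and hence $n_s^2\lesssim G_s^\Omega$. The choice $n_s=\Phi_s$ is allowed by Lemma 4.1(a), and with (8) it proves (i). The choice $n_s^2=G_s^{\Omega'}$ on $\Omega\cap\Omega'$ is allowed by (11), and it proves (ii).

Suppose that (iii) is false. Then there are semialgebraic curves $s=s(\varepsilon)\in\Omega$ and $t=t(\varepsilon)\in E$ with

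$$|t-s|_s\le1/2,\qquad f(t)<\varepsilon\,G_s^\Omega(t).\tag{12}$$

All estimates below refer to small $\varepsilon>0$.

For fixed $v\in E$, we have $\Phi_{s(\varepsilon)}(v)\asymp\varepsilon^{a(v)}$ with $a(v)\in\mathbb Q\cup\{\infty\}$, where $\varepsilon^\infty:=0$. The sets $\{v:a(v)\ge a\}$ form a finite chain of subspaces. Choose an adapted echelon basis $v_1,\dots,v_N$ and put $a_j:=a(v_j)$. We claim that

$$\Phi_{s(\varepsilon)}\Big(\sum_jc_jv_j\Big)\asymp\max_j|c_j|\varepsilon^{a_j}\qquad\text{uniformly in the }c_j.\tag{13}$$

The vectors with $a_j=\infty$ lie in the kernel of $\Phi_{s(\varepsilon)}$ and can be ignored. On the remaining coordinates, consider the seminorms

$$n_\varepsilon(z):=\Phi_{s(\varepsilon)}\Big(\sum_jz_j\varepsilon^{-a_j}v_j\Big).$$

They are uniformly Lipschitz and semialgebraic in $\varepsilon$. Hence they converge, uniformly on the unit sphere, to a seminorm $n_0$.

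Since $s_p(2\varepsilon)\asymp s_p(\varepsilon)$ for all $p$, relation (9) gives $n_{2\varepsilon}(z)\asymp n_\varepsilon(\Delta z)$ with $\Delta:=\operatorname{diag}(2^{-a_j})$. So $\ker n_0$ is invariant under $\Delta$. If this kernel were nonzero, it would contain an eigenvector of $\Delta$. We would then have a nonzero combination $v$ of basis vectors with a common exponent $a_j=a$ such that $a(v)>a$. This is impossible for an adapted basis. Thus $n_0$ is a norm, and (13) follows.

Put $\hat v_j:=s_{\pi(v_j)}v_j$ and $\rho_j:=\Phi_s(\hat v_j)$. Renumber the basis so that $\rho_1\ge\dots\ge\rho_N$ for small $\varepsilon$. Write $t=\sum_jz_j\hat v_j$. By (10) and (13),

$$\max_j|z_j|\asymp1,\qquad\Phi_s(t)\asymp\max_j|z_j|\rho_j.$$

Let $h$ be the first index for which $z_h$ does not tend to zero. Then $|z_h|\asymp1$, and the vector $t':=\sum_{j\ge h}z_j\hat v_j$ satisfies $|t'-t|_s\to0$. In particular, $t'>0$ and $\kappa_s(t')\lesssim1$.

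For $j\le h$, the subspace $L_j:=\operatorname{span}\{v_j,\dots,v_N\}$ does not depend on $\varepsilon$ and contains $t'$. It is therefore admissible, with $\kappa_s(L_j)\lesssim1$. By (8) and (10), $M_s(L_j)\lesssim\rho_j^2$. Apply (11) to $\hat v_j\in L_j$ for $j<h$, and to $t'\in L_h$. Together with (7), this gives

$$G_s^\Omega(t)\lesssim\sum_{j<h}z_j^2\rho_j^2+\rho_h^2\lesssim\Phi_s(t)^2\lesssim f(t),$$

which contradicts (12). $\square$

## 5. A copositivity certificate without assumptions on the zeros

Introduce variables $y_1,\dots,y_k$ with $t_p=y_p^2$. Let $\mathcal B$ be the quotient of $\mathbb R[y,1/D(t)]$ by the ideal generated by the linear forms in $t$ that vanish on $E$. Every polynomial on $E$ defines an element of $\mathcal B$. All $y_p$ and all $1+t^\gamma$, $\gamma\in\Gamma$, are invertible in $\mathcal B$.

Let $\Sigma$ be the set of sums of squares in $\mathcal B$, and put

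$$\mathcal R:=\{g\in\mathcal B:\ C\pm g\in\Sigma\text{ for some }C>0\}.$$

This is a subalgebra, by the identity

$$2(C^2\pm gg')=(C+g)(C\pm g')+(C-g)(C\mp g').$$

Moreover, $g^l\in\mathcal R$ with $l\ge1$ implies $g\in\mathcal R$, because the nonnegative univariate polynomials $1+g^{2l}\pm g$ are sums of squares.

The elements $\eta_\gamma:=1/(1+t^\gamma)$, $\gamma\in\Gamma$, belong to $\Sigma$ and satisfy

$$\eta_\gamma+\eta_{-\gamma}=1,\qquad t^\gamma\eta_\gamma=\eta_{-\gamma}.\tag{14}$$

Hence they belong to $\mathcal R$. For a chamber $\Omega$, set $\theta_\Omega:=\prod_{\gamma\in\Gamma_\Omega}\eta_\gamma$. We say that a Laurent monomial $y^\delta$ is *bounded* on a set of positive vectors $s$ if $s^\delta$ is bounded there.

**Lemma 5.1.** (a) *If $y^\delta$ is bounded on $\Omega\cap\Omega'$, then $(\theta_\Omega\theta_{\Omega'})^My^\delta\in\mathcal R$ for all large $M$. The case $\Omega=\Omega'$ is included.*

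(b) *No proper ideal of $\mathcal R$ contains a power of every $\theta_\Omega$.*

**Proof.** (a) By the Farkas lemma, some positive integer multiple $l\delta$ is a nonnegative integer combination of vectors from $\Gamma_\Omega\cup\Gamma_{\Omega'}$. By (14), for large $M$ the element $((\theta_\Omega\theta_{\Omega'})^My^\delta)^{2l}$ is a product of elements $\eta_\gamma$. It thus lies in $\mathcal R$, and (a) follows.

(b) Let $S$ run over the subsets of $\Gamma$ that contain exactly one vector of each pair $\pm\gamma$. Put $\theta_S:=\prod_{\gamma\in S}\eta_\gamma$. By (14), $\sum_S\theta_S=1$. Furthermore,

$$\theta_S=y^{-z(S)}\Big/\prod_{\gamma\in S}(y^\gamma+y^{-\gamma}),\qquad z(S):=\sum_{\gamma\in S}\gamma,$$

and the denominator does not depend on $S$.

By minimizing generic linear functions, we see that every vertex of the convex hull of the points $z(S)$ has the form $z(\Gamma_\Omega)$. Each $z(S)$ is a rational convex combination of vertices, so a power of $\theta_S$ is a nonempty product of elements $\theta_\Omega$. A maximal ideal containing powers of all $\theta_\Omega$ would therefore contain all $\theta_S$, and hence $1$. $\square$

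A *character* is an algebra homomorphism $\xi:\mathcal R\to\mathbb R$ that is nonnegative on $\Sigma\cap\mathcal R$. The rule $\xi(g):=\xi(ag)/\xi(a)$ extends it to a homomorphism on

$$\mathcal R_\xi:=\{g\in\mathcal B:\ ag\in\mathcal R\text{ for some }a\in\mathcal R\text{ with }\xi(a)\ne0\}.$$

Replacing $a$ by $a^2$ shows that the extension is nonnegative on $\Sigma\cap\mathcal R_\xi$. If $g\in\mathcal R_\xi$ is invertible in $\mathcal B$ and $\xi(g)\ne0$, then $g^{-1}\in\mathcal R_\xi$.

**Lemma 5.2.** *Given a character $\xi$ and finitely many Laurent monomials $y^\delta\in\mathcal R_\xi$, there is a curve $y_p(\varepsilon)=\bar y_p\varepsilon^{a_p}$, with all $\bar y_p\ne0$, along which each of these monomials tends to $\xi(y^\delta)$ as $\varepsilon\downarrow0$.*

**Proof.** Let $\Lambda$ be the lattice generated by those given exponents for which $\xi(y^\delta)\ne0$. The map $\chi(\delta):=\xi(y^\delta)$ is a homomorphism from $\Lambda$ to $\mathbb R\setminus\{0\}$, and it is positive on $\Lambda\cap2\mathbb Z^k$. Extend $\log|\chi|$ linearly to $\mathbb R^k$, and extend the sign of $\chi$ to $\mathbb Z^k/2\mathbb Z^k$. This gives $\bar y$ with $\bar y^\delta=\chi(\delta)$ on $\Lambda$.

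No nontrivial nonnegative integer combination of the remaining exponents lies in $\Lambda$, since $\xi$ vanishes on the corresponding monomial. By the theorem of the alternative, some vector $a$ is orthogonal to $\Lambda$ and satisfies $a^T\delta>0$ for all the remaining exponents. $\square$

Let $\mathcal V$ be a real vector space with a convex cone $\mathcal V_+$. An element $U\in\mathcal V_+$ is an *order unit* if for every $g\in\mathcal V$ there is $C>0$ with $CU\pm g\in\mathcal V_+$. A *state* is a linear functional $\varphi$ that is nonnegative on $\mathcal V_+$ and has $\varphi(U)=1$. The extreme points of the set of states are called *pure*. We need the following result of Effros, Handelman and Shen [17, Theorem 1.4]; see also [10, 18].

**Theorem 5.3.** *If $U$ is an order unit and $g\in\mathcal V$ satisfies $\varphi(g)>0$ for every pure state $\varphi$, then $g\in\mathcal V_+$.*

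We can now prove the main result.

**Theorem 5.4.** *Let $E\subseteq\mathbb R^k$ be a subspace containing a positive vector, let $K=E\cap\mathbb R^k_+$, and let $D$ be given by (2). A form $f$ of degree $d\le3$ is nonnegative on $K$ if and only if it has a representation (3) for some $r$. Thus*

$$\mathcal C_d(K)=\bigcup_{r\ge0}\mathcal C_d^{(r)}(K)\qquad(d\le3).$$

**Proof.** Sufficiency is contained in Proposition 2.1. For necessity, we may take $d=3$: a certificate for $t_1^{3-d}f$, multiplied by $D/t_1^{3-d}$, is a certificate for $f$. We may also suppose that $f\ne0$. In Steps 1–4 we show that $f\in\Sigma$.

*Step 1. A representation for each chamber.* Fix $\Omega$ and take the data of Proposition 4.2. Put $\pi_i:=\pi(b_i)$ and $\nu_i(s):=\mu_i(s)s_{\pi_i}^2$. Each nonzero $\nu_i$ is a quotient of monomials of degrees 17 and 14. Since $17+14=31$, we can number the basis so that

$$\nu_1\ge\dots\ge\nu_N\quad\text{on }\Omega.$$

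Let $m_i$ be the Laurent monomial in $y$ with $m_i^2=\nu_i(t)$, or $m_i:=0$ if $\nu_i=0$. Define

$$w_i:=\lambda_i(t)/t_{\pi_i},\qquad h_i:=m_iw_i.$$

We extend $\lambda_i$ to $\mathbb R^k$ by the back substitution formula that precedes (10). Then $w_i$ is a linear combination of ratios $t_p/t_{\pi_i}$ that are bounded on $\Omega$.

Write $f=\sum C_{ijl}\lambda_i\lambda_j\lambda_l$, where the sum runs over the triples $i\le j\le l$ with $C_{ijl}\ne0$. By Proposition 4.2(i) and Lemma 3.1, each such triple satisfies

$$s_{\pi_i}s_{\pi_j}s_{\pi_l}\lesssim\sqrt{\nu_i(s)\nu_j(s)}\quad\text{on }\Omega.$$

Hence $m_i,m_j\ne0$, and the Laurent monomial $g_{ijl}:=t_{\pi_i}t_{\pi_j}t_{\pi_l}/(m_im_j)$ is bounded on $\Omega$. In $\mathcal B$ we have

$$f=\sum C_{ijl}\,g_{ijl}\,w_l\,h_ih_j.\tag{15}$$

*Step 2. An order unit.* Mark the data of a second chamber $\Omega'$ by primes. Proposition 4.2(ii) at $v=b_i$ gives $\mu_j'\lambda_j'(b_i)^2\lesssim\mu_i$ on $\Omega\cap\Omega'$. This intersection is nonempty, since it contains $e$. Expanding $\lambda_j'=\sum_i\lambda_j'(b_i)\lambda_i$, we express $h_j'$ as a combination of the $h_i$ whose coefficients are multiples of monomials bounded on $\Omega\cap\Omega'$. By Lemma 5.1(a), there is one integer $M$ such that

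$$(\theta_\Omega\theta_{\Omega'})^Mh_j'\in\sum_i\mathcal Rh_i\qquad\text{for all }\Omega,\Omega',j.\tag{16}$$

Let $\mathcal H$ be the finite list of the elements $\theta_\Omega^Mh_i$ for all chambers. Let $\mathcal V$ be the $\mathcal R$-module generated by the products $HH'$ with $H,H'\in\mathcal H$. Put

$$\mathcal V_+:=\mathcal V\cap\Sigma,\qquad U:=\sum_{H\in\mathcal H}H^2.$$

For $a\in\mathcal R$, the element $a^2H^2+H'^2\pm2aHH'$ is a square, and $C-a^2\in\Sigma$ for some $C$. So $U$ is an order unit.

By (15) and Lemma 5.1(a), the ideal $\{a\in\mathcal R:af\in\mathcal V\}$ contains a power of every $\theta_\Omega$. Lemma 5.1(b) now gives $f\in\mathcal V$.

*Step 3. Localization of a pure state.* Let $\varphi$ be a pure state. If $a\in\mathcal R$ and $a,1-a\in\Sigma$, then $\varphi$ is the sum of the nonnegative functionals $\varphi(a\,\cdot)$ and $\varphi((1-a)\,\cdot)$. A nonnegative functional that vanishes at $U$ is zero, so purity implies that both are multiples of $\varphi$. Such elements $a$ span $\mathcal R$. Therefore

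$$\varphi(ag)=\xi(a)\varphi(g)\quad\forall a\in\mathcal R,\ g\in\mathcal V,\qquad\text{where }\xi(a):=\varphi(aU),\tag{17}$$

and $\xi$ is a character. The rule $\varphi(g):=\varphi(ag)/\xi(a)$ extends $\varphi$ to the module $\mathcal R_\xi\mathcal V$. The extension is nonnegative on sums of squares and satisfies the product rule in (17) for $a\in\mathcal R_\xi$.

Consider the monomials $t^\gamma$, $\gamma\in\Gamma$, and the monomials $g_{ijl}$ and $m_i/m_j$ (with $m_i,m_j\ne0$) of all chambers. Apply Lemma 5.2 to those of them that lie in $\mathcal R_\xi$. Put $s_p(\varepsilon):=y_p(\varepsilon)^2$. For small $\varepsilon$, the point $s=s(\varepsilon)$ stays in one chamber $\Omega$, whose data we use from now on.

For $\gamma\in\Gamma_\Omega$ we have $\xi(\eta_\gamma)\ne0$. Otherwise, (14) would give $t^{-\gamma}\in\mathcal R_\xi$ and $\xi(t^{-\gamma})=0$, whereas $s^{-\gamma}\ge1$ along the curve. Thus $\theta_\Omega$ is invertible in $\mathcal R_\xi$. By Lemma 5.1(a), all monomials bounded on $\Omega$ lie in $\mathcal R_\xi$. In particular, we can define

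$$\bar w_i:=\xi(w_i)=\lim_{\varepsilon\downarrow0}\lambda_i(s)/s_{\pi_i},\qquad Y_{ij}:=\varphi(h_ih_j).$$

The matrix $Y$ is positive semidefinite. It is nonzero, because $\varphi(U)=1$ and, by (16), all elements of $\mathcal H$ lie in $\sum_i\mathcal R_\xi h_i$. By (15),

$$\varphi(f)=\sum C_{ijl}\,\xi(g_{ijl})\,\bar w_l\,Y_{ij}.\tag{18}$$

For each coordinate $p$, the identity $1=\sum_i(b_i)_p\,(t_{\pi_i}/t_p)\,w_i$ holds in $\mathcal B$. Every ratio $t_{\pi_i}/t_p$ that occurs in it with a nonzero coefficient is bounded on $\Omega$. Applying $\xi$, we obtain

$$\Big|\,s-\sum_i\bar w_is_{\pi_i}b_i\Big|_s\to0.\tag{19}$$

In particular, some $\bar w_i$ is nonzero. Let $i_0$ be the first such index.

*Step 4. Positivity of $\varphi(f)$.* Put

$$Z:=\{i<i_0:\ m_i\ne0,\ \xi(m_{i_0}/m_i)=0\}.$$

Let $i\notin Z$. If $m_i=0$, set $\zeta_i:=0$; the $i$-th row of $Y$ is then zero. If $m_i\ne0$, then $m_{i_0}\ne0$ and $m_i/m_{i_0}\in\mathcal R_\xi$. Indeed, this ratio is bounded on $\Omega$ for $i\ge i_0$, and $\xi$ does not vanish on its inverse for $i<i_0$. In this case, set $\zeta_i:=\xi(m_i/m_{i_0})\bar w_i$. The identity $w_{i_0}h_i=(m_i/m_{i_0})w_ih_{i_0}$ gives $\bar w_{i_0}Y_{ij}=\zeta_iY_{i_0j}$.

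Hence the range of $Y$ lies in the subspace

$$W:=\{u\in\mathbb R^N:\ \exists\tau\in\mathbb R\text{ with }u_i=\tau\zeta_i\ \ \forall i\notin Z\}.$$

Let $C$ be the constant in Proposition 4.2(iii). We claim that

$$Q(u):=\sum C_{ijl}\,\xi(g_{ijl})\,\bar w_l\,u_iu_j\ \ge\ u^Tu/C\qquad\forall u\in W.\tag{20}$$

By homogeneity and continuity, it is enough to treat $\tau=1$.

Evaluate all monomials along the curve $y(\varepsilon)$. If $m_{i_0}\ne0$, put $m:=m_{i_0}$. Otherwise, let $m$ be any positive function of $\varepsilon$ with $m/m_i\to0$ for all $i\in Z$. Define

$$z_i:=\begin{cases}u_i\,m/m_i,&i\in Z,\\ \bar w_i,&i\notin Z,\end{cases}\qquad v:=\sum_iz_is_{\pi_i}b_i\in E.$$

Then $z_i\to\bar w_i$ and $m_iz_i/m\to u_i$ for every $i$. By (10) and (19), $|v-s|_s\to0$. Hence $G_s^\Omega(v)\le Cf(v)$ for small $\varepsilon$. On the other hand,

$$G_s^\Omega(v)=\sum_i(m_iz_i)^2,\qquad f(v)=\sum C_{ijl}\,g_{ijl}\,z_l\,(m_iz_i)(m_jz_j).$$

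Dividing by $m^2$ and passing to the limit, we get (20).

The matrix $Y$ is a sum of matrices $uu^T$ with $u\in W$. So (18) and (20) yield $\varphi(f)\ge\operatorname{trace}(Y)/C>0$. By Theorem 5.3, $f\in\Sigma$.

*Step 5. Return to the variables $t$.* After clearing denominators, $D(t)^rf(t)$ is, for some $r$, congruent to a sum $\sum_jg_j(y)^2$ of squares of polynomials, modulo the linear forms in $t$ that vanish on $E$. Write $g_j=\sum_Iy^Ig_{jI}(t)$ and average over all sign changes of $y$. This gives $D^rf=\sum_It^I\sum_jg_{jI}^2$ on $E$, which is (3). $\square$

For $E=\mathbb R^k$, Theorem 5.4 is a statement about denominators in Hilbert's 17th problem. Every nonnegative sextic form that is even in each variable becomes a sum of squares after multiplication by a power of the fixed form $D(y_1^2,\dots,y_k^2)$.

For the orthant with $k\ge5$ and $d\in\{2,3\}$, the exponent $r$ must depend on the form. Indeed, $\mathcal C_2(\mathbb R^k_+)$ is not a spectrahedral shadow [22], and the map $f\mapsto t_1f$ identifies it with a linear section of $\mathcal C_3(\mathbb R^k_+)$.

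## 6. Semidefinite formulations: exactness in degree three and its failure in degree four

Consider the inner approximations of problem (1),

$$(P_r):\qquad\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad f(x,\cdot)\in\mathcal C_d^{(r)}(K).$$

By Proposition 2.1, they are SDP problems. Let $X_r$ be the feasible set of $(P_r)$, and let $val(P)$ and $val(P_r)$ be the optimal values of (1) and $(P_r)$.

**Theorem 6.1.** *Let $d\le3$ and $X\ne\emptyset$. Then:*

(i) *the sets $X_r$ increase to $X$, and the values $val(P_r)$ are nonincreasing and converge to $val(P)$;*

(ii) *a vector $x^0$ is optimal in (1) if and only if it is optimal in $(P_r)$ for all sufficiently large $r$;*

(iii) *for all sufficiently large $r$, the sets $X_r$ and $X$ have the same affine hull, and*

$$T^*=\{t\in T:f(x,t)=0\ \ \forall x\in X_r\}.$$

**Proof.** Statement (i) follows from Proposition 2.1 and Theorem 5.4. An optimal solution of (1) lies in $X_r\subseteq X$ for large $r$, so it is optimal in $(P_r)$. The converse follows from (i). For (iii), choose finitely many points of $X$ that span its affine hull. They all lie in $X_r$ for large $r$, and $f(x,t)$ is affine in $x$. $\square$

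The next corollary concerns the global minimization of polynomials.

**Corollary 6.2.** *Let $\Pi=\{z:\ell_1(z)\ge0,\dots,\ell_{k-1}(z)\ge0\}$ be a polyhedron that contains no line and has a point at which all these inequalities are strict. Put $\ell:=(\ell_1,\dots,\ell_{k-1},1)$. If a polynomial $g$ of degree at most three has a finite infimum $g^*$ on $\Pi$, then*

$$D(\ell(z))^r\,\big(g(z)-g^*\big)=\sum_I\ell(z)^I\sigma_I(z)$$

*for some $r$ and some sums of squares $\sigma_I$.*

**Proof.** The homogenization of $\ell$ is an injective linear map, and its image $E$ contains a positive vector. The cubic homogenization of $g-g^*$ is a form on $E$ that is nonnegative on positive vectors, and hence on $K$. Apply Theorem 5.4 and set the homogenizing variable equal to one. $\square$

The following example, built on the Motzkin form, compares the two hierarchies. Take $n=1$, $c=1$, $K=\mathbb R^4_+$, and

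$$f(x,t)=x(t_1+t_2+t_3)^3+t_1^2t_2+t_1t_2^2+t_3^3-3t_1t_2t_3.$$

The form $f(0,\cdot)$ is nonnegative on $K$ by the arithmetic–geometric mean inequality, and it vanishes at $(1,1,1,0)^T$. So $X=[0,\infty)$ and $val(P)=0$. For $x>0$, the only zero in $T$ is $(0,0,0,1)^T$. Thus $T^*$ is a single point, as the isolation assumption of [2] allows.

Suppose that $(\sum_py_p^2)^rf(x,y_1^2,\dots,y_4^2)$ is a sum of squares. Taking the coefficient of $y_4^{2r}$, we see that $f(x,y_1^2,\dots,y_4^2)$ is itself a sum of squares. For $x=0$ this is the Motzkin form, which lies outside the closed cone of sums of squares. Hence all levels of the standard hierarchy have the same positive value. For matrices, the analogous effect of a zero row was observed in [12].

In contrast, a well-known identity gives

$$(t_1+t_2)^2f(0,t)=t_1t_2(t_1+t_2+t_3)(t_1+t_2-2t_3)^2+t_3^3(t_1-t_2)^2.$$

Since $D/(t_1+t_2)^2$ is a polynomial with nonnegative coefficients, $val(P_1)=0$.

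It remains to show that the restriction $d\le3$ is not caused by our choice of certificate. The proof uses Scheiderer's local obstruction to semidefinite representations [20].

**Theorem 6.3.** *Suppose that $N\ge5$ and $d\ge4$, or that $N=4$ and $d\ge6$. Then $\mathcal C_d(K)$ is not a countable union of spectrahedral shadows. Consequently, for $\dim K\ge5$, an exact semidefinite hierarchy for $\mathcal C_d(K)$ exists if and only if $d\le3$.*

**Proof.** Identify $T$ with a full-dimensional polytope in $\mathbb R^{N-1}$. Then $\mathcal C_d(K)$ is the cone of polynomials of degree at most $d$ that are nonnegative on $T$. By Hilbert's theorem [23], there is a nonnegative form $g$ in $N-1$ variables, of degree at most $d$, that is not a sum of squares. All translates $g_u(z):=g(z-u)$ belong to the cone.

Suppose that the cone is a countable union of spectrahedral shadows $S_j$. The semialgebraic sets $\{u\in\operatorname{int}T:g_u\in S_j\}$ cover $\operatorname{int}T$. So for one shadow $S$, the corresponding set contains a nonempty open set $O$.

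Write $S=\{\Theta(w):A(w)\succeq0\}$ with affine maps $\Theta$ and $A$. After restricting $w$ to the affine hull of the solution set and removing the common kernel of the matrices $A(w)$, we may assume strict feasibility. We may also assume that $A$ has a constant diagonal block equal to $1$.

For $z\in T$, the affine function $w\mapsto\Theta(w)(z)$ is nonnegative on the solution set. By SDP duality, there is a square matrix $R(z)$ such that

$$\Theta(w)(z)=\operatorname{trace}\big(R(z)^TA(w)R(z)\big)\qquad\forall w.$$

Choose $R$ semialgebraic, and take $u\in O$ near which $R$ is smooth. Since $g_u=\Theta(w)$ for some $w$ with $A(w)\succeq0$, the function $g(z-u)$ is a finite sum of squares of smooth functions near $u$. The lowest-order terms of their Taylor expansions at $u$ represent $g$ as a sum of squares of forms, a contradiction.

The last assertion follows by combining this with Proposition 2.1 and Theorem 5.4. $\square$

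## 7. Conclusions

For LCP problems of degree at most three over pointed polyhedral cones, the multiplier (2) acts as a regularization that is chosen before the data are known. It yields SDP problems whose values converge to the optimal value for any set of immobile indices, and which are exact from some level on whenever an optimal solution exists. For cones of dimension at least five, three is the largest degree in which a semidefinite hierarchy can exhaust the cone of nonnegative forms.

The results are qualitative. We give no bound on the level $r$. The degree of $D$ is polynomial in $k$, but it is far too large for computation, and the number 31 was not optimized. It would be useful to know whether the much smaller multiplier $\prod_{p,q}(t_p+t_q)$ suffices for cubic forms. For cones of dimension four, our theorems leave the degrees four and five open.
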